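\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{Smart City Defense under Disinformation:\\ Colonel Blotto Games with Forged Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A city under attack dispatches its responders according to reports from social media and sensing feeds, and the attacker fights for these feeds in order to forge the reports. The Smart City Defense Game treats the two conflicts as separate Colonel Blotto games. We couple them. Honest feeds report the physical attack exactly, captured feeds report whatever the attacker wants, and the attacker knows which are which. The city's agencies act as a team and all budgets are hard. Values are determined up to an additive error $O(\sqrt{\log\theta/\theta})$ for $\theta$ targets of comparable value. Suppose that the city's physical budget $d_1$ is at most the attacker's $\tau_1$. We prove that, for every network of feeds and every finite contest over them, the city defends the fraction $(1+\kappa)d_1/(2\tau_1)$ of its value, where $\kappa$ is the best Brier score it can guarantee when rating the conflicting reports. For every budget ratio, we give a dispatch rule that turns any credibility ratings into a guaranteed level of protection. When each feed covers one target and the contest over the feeds is itself a Blotto game, we obtain the value in closed form for all four budgets, with explicit strategies for both sides. In the large-city limit of this last model, with equally many feeds per target, we derive a subgame perfect budget transfer between the agencies.
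\end{abstract}

\section{Introduction}

Emergency response in a Smart City (SC) depends on reports. Citizens, platforms and sensors tell the Emergency Service Agency (ESA) where an attack is unfolding and how large it is. False reports can misdirect this response, as rumors did after the 2013 Boston Marathon bombing \cite{starbird}. The city's Information and Communication Technology (ICT) agency therefore protects the feeds that carry the reports, and runs truth discovery algorithms that rate their credibility \cite{zhang}.

Sikeridis and Devetsikiotis \cite{scdg} introduced the Smart City Defense Game (SCDG) to decide how these two agencies should share their budgets against a Terrorist Organization (TO). Their motivating threat is disinformation that obstructs the ESA. In their game, however, the physical and cyber-social layers interact only through the budgets. Losing every feed has no effect on the physical battle, and the worth of the cyber-social layer is an input. This leaves three questions open. How should responders act on reports that may be forged? What is a feed worth in defended targets? How much of the budget should go to protecting feeds?

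These questions are not estimation problems, because the TO chooses the truth as well as the lies. Feeds may overlap, so a lie about one target can be exposed by a report about another. Moreover, the TO must respect its budget whichever feeds it captures, and the ESA must respect its own whatever it is told.

We study the coupled game with exact honest reports, with a TO that sees the outcome of the cyber contest before it strikes, and with agencies that share one objective. The values in a)--c) hold up to an explicit error that vanishes when every target carries a small share of the total value. Our contributions are the following.

a) We give a dispatch rule that converts \emph{any} credibility ratings into a guarantee against every attack, for every network and every budget ratio (Theorem~\ref{th:dispatch}).

b) We construct a matching attack (Theorem~\ref{th:attack}). If the ESA's budget is at most the TO's physical budget, it works on every network and under arbitrarily correlated captures. For any finite cyber contest, the value of the whole game is then an affine function of a Brier score (Theorem~\ref{th:brier}). For a stronger ESA the attack works under an independence condition, which cannot be dropped.

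c) When each feed covers one target and the feeds are fought over in a Blotto game, we solve the two-layer game in closed form for all budgets (Theorem~\ref{th:value}).

d) In the large-city limit of the model in c), with equally many feeds per target, we determine a Subgame Perfect Nash Equilibrium (SPNE) of the budget stages (Theorem~\ref{th:spne}). The transfer is explicit outside an intermediate range of budgets, where it may instead be a root of one scalar equation.

\section{Related Work}

Roberson \cite{roberson} solved the Colonel Blotto game with identical battlefields, and Hart \cite{hart} solved its General Lotto relaxation, where budgets hold in expectation. See \cite{survey} for a recent survey. We use their familiar device of making the opponent's winning probability at most linear in its bid. Concentration was used to pass from Lotto strategies to hard budgets in \cite{vu}. The SCDG builds on the coalitional game of Kovenock and Roberson \cite{kr}, whose recent developments include \cite{shah,fog}. In these coalitional models the outcome on one front does not affect what is known on the other.

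A second line of work lets one player observe the other's allocation, through a sensor network \cite{fuchs}, a threshold signal \cite{diaz}, or a scout \cite{scouts}. The closest is Brethouwer, van Ginkel and Lindelauf \cite{scouts}. They solve the single-field Lotto game in which the true allocation is revealed with a given probability, and they ask how information should be traded against strength. Their reports are never false, and their attacker neither controls nor knows whether it is observed. In our game the attacker fights for the channels and writes the content of those it wins. Neither model contains the other.

Contests over information channels have also been studied. Ferdowsi, Saad and Mandayam \cite{ferdowsi} consider a Blotto game over sensors whose values come from an estimation error. Pawlick, Farhang and Zhu \cite{flip} couple a timing contest for a cloud service with a signaling game. Decisions from adversarial reports are treated in \cite{abrardo,boxes,trust}. In these works the reports do not describe an opposing Blotto allocation.

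Our auxiliary game uses the quadratic scoring rule of Brier \cite{brier}. It is a variant, with a contest added in front, of the probability updating games of van Ommen et al. \cite{ommen}, where an adversary announces a set containing the true outcome. There the loss function is chosen by the modeler, whereas here it is forced by the physical conflict. The terms consistency and robustness come from algorithms with predictions \cite{lv}. Our attack uses a completion-time identity from scheduling \cite{queyranne} and the splitting of posteriors of Aumann and Maschler \cite{am}.

\section{Game Model and Problem Formulation}

\subsection{Attack and Defense Scenario}

The city has $\theta\ge2$ physical targets with values $v_k>0$, where $\sum_kv_k=1$. There is a finite set of feeds, and $N_k$ is the set of feeds that cover target $k$. These sets are arbitrary. A feed may be a local sensor or a platform that covers the whole city.

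As in \cite{scdg}, the physical budgets of the ESA and the TO are $d_1,\tau_1>0$. We write
\begin{equation}
\begin{gathered}
\mu=\frac{d_1}{\tau_1},\qquad g=\min\{1,\mu\},\qquad h=\min\{1,1/\mu\},\\
L=g\Big(1-\frac h2\Big),\qquad G=\frac{gh}{2}.
\end{gathered}
\end{equation}
Note that $g=\mu h$. The number $L$ is the large-city payoff without reports, which is the payoff used in \cite{scdg}. With fully reliable reports the payoff is $L+G=g$ (Corollary~\ref{cor:local}). Thus $G$ is the worth of perfect information.

Errors are measured by
\begin{equation}
\Delta=\sum_kv_k^2,\quad \eta=\tfrac12\sqrt{\Delta\ln(1/\Delta)},\quad \varepsilon=\eta+\sqrt\Delta .
\end{equation}
For equal values $\Delta=1/\theta$. The error $\varepsilon$ depends on neither the feeds nor the budgets.

\subsection{The Disinformation Blotto Game}

\begin{definition}
The Disinformation Blotto Game (DBG) is the following constant-sum game between the city and the TO.
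\begin{enumerate}
\item \emph{Cyber contest.} The city and the TO simultaneously choose actions $y$ and $x$. A set $H$ of \emph{honest} feeds and an alert $z$ from a finite set are drawn from a law that depends on $(x,y)$. All other feeds are \emph{captured}. The city observes $(y,z)$ and the TO observes $(x,y,z,H)$.
\item \emph{Attack.} The TO chooses forces $a_k\ge0$ with $\sum_ka_k\le\tau_1$. Each feed in $N_k$ reports a nonnegative number for target $k$. Honest feeds report $a_k$, and the TO chooses the other reports.
\item \emph{Dispatch.} The city sees all reports and chooses $b_k\ge0$ with $\sum_kb_k\le d_1$.
\end{enumerate}
The city earns $v_k$ if $b_k>a_k$, and the TO earns $v_k$ if $b_k<a_k$. Ties may be divided in any way.
\end{definition}

The alert allows for intrusion or forgery detection, and it may be absent. Exogenous corruption is the case where each side has a single cyber action. Both sides may randomize. We denote the city's sup-inf and inf-sup expected payoffs by $\underline V\le\overline V$.

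\subsection{The Truth Discovery Game}

The reports on a target divide its feeds into groups that agree with each other. We call these groups \emph{narratives}. The next game keeps the narratives and discards all physical forces.

\begin{definition}
The Truth Discovery Game (TDG) starts with the same cyber contest. The TO then announces, for each $k$, a partition $P_k$ of $N_k$ into narratives such that $H\cap N_k$ lies in one block. This block is the \emph{true} narrative $t_k$. If $H\cap N_k=\emptyset$ we put $t_k=0$. The city sees all the partitions and chooses \emph{credences} $q_k\in[0,1]^{P_k}$. It receives $\sum_kv_kS(q_k,t_k)$, where
\begin{equation}\label{eq:score}
S(q,t)=L+g\Big(q_t-(1-h)\|q\|_\infty-\frac h2\|q\|^2\Big)
\end{equation}
and $q_0=0$. The TO minimizes this payoff.
\end{definition}

Here $\|\cdot\|$ is the Euclidean norm, and norms never include the index $0$. For $\mu\le1$,
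\begin{equation}
S(q,t)=\frac\mu2\big(1+2q_t-\|q\|^2\big),
\end{equation}
and $2q_t-\|q\|^2$ is the Brier score, oriented so that larger is better.

A strategy of the TO determines the posterior law $p_k$ of $t_k$ given the \emph{public history} $(y,z,P_1,\dots,P_\theta)$. For a law $p$ on $P\cup\{0\}$, let $\ell\ge0$ be the smallest number with $\sum_{j\in P}(p_j-\ell)^+\le1-h$, and define
\begin{equation}\label{eq:trim}
\hat p_j=\min\{p_j,\ell\}/h,\qquad j\in P .
\end{equation}
If $\mu\le1$ then $\hat p=p$. For a single narrative that is true with probability $u$, we get $\hat p=(u-1+h)^+/h$. Appendix~\ref{app:attack} shows that the credences $q=\hat p$ are a best response, with
\begin{equation}\label{eq:br}
\max_q\ \E_{t\sim p}\,S(q,t)=L+G\|\hat p\|^2 .
\end{equation}

\section{Value and Equilibria of the\\ Disinformation Blotto Game}

\subsection{From Truth Discovery to Physical Protection}

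We first describe the dispatch rule at one target. Suppose that narrative $j$ reports the force $R_j\ge0$, in suitable units, and has credence $q_j$. Put
\begin{equation}\label{eq:rule}
\begin{gathered}
\delta=\max\big(\{0\}\cup\{q_j-R_j:j\in P\}\big),\\
Z\sim\mathrm{Uniform}[-\delta,1-\delta],\\
B=\max\big(\{0,Z\}\cup\{R_j:R_j-q_j\le Z\}\big).
\end{gathered}
\end{equation}
The ESA thus draws a uniform force, as in the classical game. It then rounds this force up to a report whenever the shortfall is at most the credence of that report. The force $B$ is sent with probability $g$. The unit is chosen after reading all reports, so that the budget balances.

\begin{theorem}\label{th:dispatch}
For every $\mu>0$ there is a randomized dispatch that depends only on the reports and the credences, always respects the budget $d_1$, and has the following property. For every network, honest set, feasible attack, array of reports and choice of credences, the expected defended value is at least
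\begin{equation}
\sum_kv_kS(q_k,t_k)-3\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dispatch}.
\end{proof}

The guarantee assumes no model of the attacker, and the credences need not be calibrated. The output of any truth discovery algorithm can be used. The next theorem gives conditions under which the city cannot do better by any other use of the reports.

\begin{theorem}\label{th:attack}
Fix a strategy of the TO in the TDG, and assume that either
\begin{itemize}
\item[(i)] $\mu\le1$, or
\item[(ii)] $t_1,\dots,t_\theta$ are independent given the public history.
\end{itemize}
Then the TO has a strategy in the DBG under which, for every cyber action $y$ and every dispatch strategy, the city's expected payoff is at most
\begin{equation}
L+G\,\E_y\sum_kv_k\|\hat p_k\|^2+\varepsilon .
\end{equation}
Here $\E_y$ averages over the public history when the city plays $y$.
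\end{theorem}
\begin{proof}
See Appendix~\ref{app:attack}.
\end{proof}

In case (i) the reported numbers reveal nothing beyond the partitions, and all narratives about a target have the same expected cost. The city then gains nothing by comparing the numbers across targets or by checking them against the TO's budget. The two theorems give our main result.

\begin{theorem}\label{th:brier}
Let $d_1\le\tau_1$. For any network of feeds and any cyber contest with finite action sets, let
\begin{equation}
\kappa=\min\ \max_y\ \E_y\sum_kv_k\|p_k\|^2 ,
\end{equation}
where the minimum is over the TO's strategies in the TDG. Then $\kappa$ is the largest expected value-weighted Brier score that the city can guarantee, and
\begin{equation}
\frac{d_1}{2\tau_1}(1+\kappa)-3\varepsilon\le\underline V\le\overline V\le\frac{d_1}{2\tau_1}(1+\kappa)+\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:brier}.
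\end{proof}

The entire cyber-social layer therefore acts as a multiplier $1+\kappa\in[1,2]$ on the ESA's budget. The theorem also identifies the objective that the ICT agency should pursue, which is the Brier score rather than the number of feeds held. Since $\kappa$ does not involve $d_1$ or $\tau_1$, one ICT strategy serves for all $d_1\le\tau_1$.

A first consequence is the tradeoff between trusting and ignoring one unverified prediction of the whole attack.

\begin{corollary}\label{cor:advice}
Let $\mu\le1$ and let a single feed cover all targets. The consistency $U_c$ of a dispatch strategy is its worst-case payoff when the feed is honest. Its robustness $U_r$ is its worst-case payoff when the feed is captured. For each $q\in[0,1]$ some strategy has
\begin{equation*}
U_c\ge\tfrac\mu2(1+2q-q^2)-3\varepsilon,\qquad U_r\ge\tfrac\mu2(1-q^2)-3\varepsilon ,
\end{equation*}
and every strategy has $qU_c+(1-q)U_r\le\frac\mu2(1+q^2)+\varepsilon$.
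\end{corollary}

The two bounds meet as $\varepsilon\to0$. Next, call the feeds \emph{local} if the sets $N_k$ are disjoint.

\begin{corollary}\label{cor:local}
Let $\mu>0$, and let the feeds be local and corrupted exogenously, independently across targets. Then $\underline V$ and $\overline V$ are within $3\varepsilon$ of $L+G\omega$, where:
\begin{itemize}
\item[(a)] $\omega=\big((u-1+h)^+/h\big)^2$, if each target has one feed, honest with probability $u$, and there are no alerts;
\item[(b)] $\omega=u$ for the same feeds, if the alert reveals $H$;
\item[(c)] $\omega=1/\lfloor m/i\rfloor$, if each target has $m$ feeds, a uniformly random set of $i\ge1$ of them is honest, and there are no alerts.
\end{itemize}
\end{corollary}
\begin{proof}[Proof of both corollaries]
See Appendix~\ref{app:brier}.
\end{proof}

For $\mu\le1$, hiding the captures lowers the worth of the reports from $uG$ to $u^2G$. For $\mu>1$ there is a threshold, and the reports in (a) are worthless unless $u>1-1/\mu$. In (c), a strict honest majority gives the full worth of perfect information, while every honest share in $(\frac13,\frac12]$ gives half of it.

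The independence in Theorem~\ref{th:attack}(ii) cannot be dropped. Let $\mu=4$, and let a single feed cover all targets and be honest with probability $\frac34$. By \eqref{eq:br} the TDG has value $\frac78$. In the DBG, the ESA can reserve $\tau_1$ to match the reported attack whenever it is feasible. It can then add the dispatch of Appendix~\ref{app:dispatch} with zero credences and budget $3\tau_1$. This earns at least $\frac34+\frac14\cdot\frac56-3\varepsilon=\frac{23}{24}-3\varepsilon$.

\subsection{A Colonel Blotto Contest over the Feeds}

Now let the cyber contest be a Blotto game without alerts. The ICT agency and the TO distribute hard budgets $d_2,\tau_2>0$ over the feeds. A feed is honest if the city's bid is higher and captured if it is lower. Ties go to a fixed side or are settled by independent coins. Define
\begin{equation}\label{eq:K}
K(n)=\begin{cases}\dfrac n3,&0<n\le1,\\[6pt] 1-\dfrac1n+\dfrac1{3n^2},&n\ge1.\end{cases}
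\end{equation}

\begin{theorem}\label{th:value}
Let the feeds be local, with $m_k=|N_k|\ge1$. For all budgets $d_1,d_2,\tau_1,\tau_2>0$ we have $V-4\varepsilon\le\underline V\le\overline V\le V+2\varepsilon$, where
\begin{equation}\label{eq:value}
V=L+G\sum_kv_k\,K\Big(\frac{h\,m_kd_2}{\tau_2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

The strategies are simple. At each target the city secretly selects one feed and draws a random credence for it. It protects that feed with a bid that is quadratic in the credence, and gives no weight to the others. The TO bids the same random amount on all feeds of a target, and makes them tell the same story. Redundant feeds thus help by hiding which feed is trusted, and voting among them is not needed.

If $m_k=m$ for all $k$, then with $\nu=md_2/\tau_2$ formula \eqref{eq:value} reads
\begin{equation}\label{eq:four}
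V(\mu,\nu)=\begin{cases}
\frac\mu2+\frac{\mu\nu}6,&\mu\le1,\ \nu\le1,\\[2pt]
\mu-\frac\mu{2\nu}+\frac\mu{6\nu^2},&\mu\le1\le\nu,\\[2pt]
1-\frac1{2\mu}+\frac\nu{6\mu^2},&\mu\ge\max\{1,\nu\},\\[2pt]
1-\frac1{2\nu}+\frac\mu{6\nu^2},&1\le\mu\le\nu.
\end{cases}
\end{equation}

\subsection{Subgame Perfect Budget Transfers}

We now restore the first two stages of the SCDG. The ESA and the ICT agency start with $c_1,c_2>0$ and make transfers that leave them with $d_1=(1-s)C$ and $d_2=sC$, where $C=c_1+c_2$ and $0<s<1$. The TO observes this and splits its budget as $\tau=\tau_1+\tau_2$.

As in \cite{scdg}, we use the large-city payoff at these stages. Both agencies receive \eqref{eq:four}, extended continuously to $\tau_1=0$ and $\tau_2=0$, and the TO receives $1-V$. We take $\nu=\gamma d_2/\tau_2$ with any $\gamma>0$. Here $\gamma$ is $m$ times the ratio of the TO's price of cyber effort to the city's.

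Let $\rho=C/\tau$ and
\begin{equation}\label{eq:share}
s^\circ=\begin{cases}
\frac{\gamma}{3-\gamma},&\rho\ge1,\ \gamma\le1,\\[2pt]
\frac{3\gamma-2}{3\gamma-1},&\rho\ge1,\ \gamma\ge1,\\[2pt]
\frac{\gamma\rho}{3+2\gamma\rho},&\rho<1,\ \gamma\rho\le1,\\[2pt]
\frac{3\gamma\rho-2}{6\gamma^2\rho^2-1},&\rho<1,\ \gamma\rho\ge1.
\end{cases}
\end{equation}
Let $W_\le(s)$ and $W_\ge(s)$ be the TO's best payoffs over the splits with $\tau_1\le d_1$ and with $\tau_1\ge d_1$, respectively. Put $W_\ge(s)=0$ if $\tau<d_1$.

\begin{theorem}\label{th:spne}
For all $c_1,c_2,\tau,\gamma>0$, this budget game has an SPNE that maximizes the city's payoff and in which the net transfer from the ESA to the ICT agency is $s^*C-c_2$, with $s^*$ as follows.
\begin{itemize}
\item[(i)] If the proportional split $\tau_i=\tau d_i/C$ is a best response to $s^\circ$, then $s^*=s^\circ$ and the city's payoff is $V(\rho,\gamma\rho)$. This case holds whenever $\rho\le\frac12$ or $(1-s^\circ)\rho\ge1$.
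\item[(ii)] Otherwise, $W_\le(s)=W_\ge(s)$ has a root in $(0,s^\circ)$ if $\rho\ge1$, and in $(s^\circ,1)$ if $\rho<1$. Any such root can be taken as $s^*$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spne}.
\end{proof}

In case (ii) the city leaves the TO indifferent between two kinds of attack. One is a small force hidden behind heavy disinformation. The other outnumbers the ESA and spends less on the feeds.

\section{Numerical Evaluation and Discussion}

The numbers below are evaluations of the closed forms in the limit $\varepsilon\to0$.

\subsection{Value and Budget Shares}

\begin{table}[h]
\centering
\caption{Defended fraction $V(\mu,\nu)$ with local feeds}\label{tab}
\begin{tabular}{c|ccccc}
$\mu$&no reports&$\nu=1$&$\nu=2$&$\nu=4$&all honest\\\hline
0.5&0.250&0.333&0.396&0.443&0.500\\
1&0.500&0.667&0.792&0.885&1\\
2&0.750&0.792&0.833&0.896&1\\
4&0.875&0.885&0.896&0.917&1
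\end{tabular}
\end{table}

With equal budgets on both layers and one feed per target, the city defends two thirds of its physical value (Table~\ref{tab}). In the uncoupled SCDG it defends one half. A physically stronger city needs a stronger ICT agency to obtain the same fraction of $G$. At $\nu=1$ this fraction is $\frac13$ for $\mu=1$ but only $\frac1{12}$ for $\mu=4$. The reason is that a weak TO strikes few targets, and so needs to capture few feeds.

For $C\ge2\tau$ and $\gamma\le1$, Theorem~\ref{th:spne} gives the ICT agency the share $\gamma/(3-\gamma)$, and the city loses the fraction $(1-\gamma/3)\tau/(2C)$. At $\gamma=1$ the budget is split evenly, and losses are one third lower than if everything is spent on dispatch without reports. As capturing feeds becomes cheaper for the TO, the optimal ICT share \emph{falls}. For an outnumbered city with $C\le\tau/2$, the share never exceeds $(4-\sqrt{10})/4\approx0.21$, whatever the prices.

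\subsection{Comparative Analysis}

Let $\mu\le1$, and let each target have one feed that is honest with probability $u$. By Theorem~\ref{th:dispatch}, ignoring the reports guarantees $\mu/2$ and trusting them fully guarantees $\mu u$. The credence $q=u$ guarantees the optimum $\mu(1+u^2)/2$. At $u=\frac12$ this is $25\%$ above both extreme guarantees.

\section{Conclusion}

We coupled the two layers of the SCDG through the reports on which responders act. When the ESA is no stronger than the attacking force, the value of the game is given by a Brier score, on every network and for every finite cyber contest. With local feeds and a Blotto contest, the value has a closed form for all budgets, and in the symmetric large-city limit it determines how the budget should be divided.

Some cases remain open. For a stronger ESA with dependent captures we have only the lower bound. If the TO learns less about the cyber contest than we assume, the city's guarantees remain valid but may not be tight. We have not treated noisy honest reports, or agencies with separate objectives as in \cite{scdg}.

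\appendices

\section{Proof of Theorem \ref{th:dispatch}}\label{app:dispatch}

We use Hoeffding's inequality \cite{hoeffding} in the following form. If $X_k\in[0,1]$ are independent, then
\begin{equation}\label{eq:hoef}
\Pp\Big(\sum_kv_k(X_k-\E X_k)>\eta\Big)\le e^{-2\eta^2/\Delta}=\sqrt\Delta .
\end{equation}
Throughout the appendices, a player whose random allocation exceeds its budget allocates zero instead. Payoffs lie in $[0,1]$, so this changes an expected payoff by at most the probability of the overflow. We may therefore analyze the uncorrected allocation and add this probability to the error.

\emph{Step 1: one target.} Consider the rule \eqref{eq:rule}. We have $0\le\delta\le\|q\|_\infty$ and $0\le B\le2$. For every $w\ge-\delta$, $\Pp(Z\ge w)\ge1-\delta-w$. Since $R_j-q_j\ge-\delta$, it follows that
\begin{equation}\label{eq:win}
\begin{aligned}
\Pp(B\ge A)&\ge1-\delta-A&&\text{for all }A\ge0,\\
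\Pp(B\ge R_j)&\ge1-\delta-R_j+q_j&&\text{for all }j\in P .
\end{aligned}
\end{equation}
To bound the cost, note that
\begin{equation*}
B\le Z^++\sum_j(R_j-Z^+)\,\mathbf 1\{R_j-q_j\le Z\le R_j\}.
\end{equation*}
Put $\delta_j=(q_j-R_j)^+$. The density of $Z$ is at most $1$, so the $j$th term has mean at most
\begin{equation*}
\int_{R_j-q_j}^{R_j}(R_j-w^+)\,dw=\frac{q_j^2-\delta_j^2}2 .
\end{equation*}
Also $\E Z^+=(1-\delta)^2/2$ and $\sum_j\delta_j^2\ge\delta^2$. Hence
\begin{equation}\label{eq:cost}
0\le\E B\le M:=\tfrac12-\delta+\tfrac12\|q\|^2 .
\end{equation}

\emph{Step 2: the unit.} For $\lambda>0$, measure the reports on target $k$ in units of $\lambda v_k$. Let $\delta_k(\lambda)$ and $M_k(\lambda)$ be the resulting values of $\delta$ and $M$ at that target. The functions $M_k$ are continuous, nonnegative and bounded. By the intermediate value theorem, the equation
\begin{equation}\label{eq:unit}
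\lambda\Big(g\sum_kv_kM_k(\lambda)+3\eta\Big)=d_1
\end{equation}
has a positive root. The ESA takes the smallest one. It draws all $B_k$ by \eqref{eq:rule} and all $\xi_k\sim\mathrm{Bernoulli}(g)$ independently, and sets
\begin{equation*}
b_k=\lambda v_k(\xi_kB_k+\eta).
\end{equation*}
Apply \eqref{eq:hoef} to $\xi_kB_k/2$. By \eqref{eq:cost} and \eqref{eq:unit}, the overflow probability is at most $\sqrt\Delta$.

\emph{Step 3: the payoff.} If $\xi_k=1$ and $B_k\ge a_k/(\lambda v_k)$, then $b_k>a_k$. If $t_k\ne0$, narrative $t_k$ reports $a_k$. By \eqref{eq:win}, the expected defended value is at least
\begin{equation*}
g\sum_kv_k\big(1-\delta_k+q_{k,t_k}\big)-\frac{g\tau_1}\lambda-\sqrt\Delta .
\end{equation*}
By \eqref{eq:unit}, $g\tau_1/\lambda=hd_1/\lambda=gh\sum_kv_kM_k+3h\eta$. The bound therefore equals
\begin{equation*}
L+g\sum_kv_k\Big(q_{k,t_k}-(1-h)\delta_k-\frac h2\|q_k\|^2\Big)-3h\eta-\sqrt\Delta .
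\end{equation*}
The theorem follows from $\delta_k\le\|q_k\|_\infty$. \qed

\section{Proof of Theorem \ref{th:attack}}\label{app:attack}

\emph{Step 1: proof of \eqref{eq:br}.} Since $p_j=h\hat p_j+(p_j-\ell)^+$,
\begin{equation}\label{eq:excess}
\sum_{j\in P}p_jq_j-(1-h)\|q\|_\infty\le h\sum_{j\in P}\hat p_jq_j .
\end{equation}
If $\ell=0$, then $\hat p=0$. If $\ell>0$, the excesses $(p_j-\ell)^+$ sum to exactly $1-h$, and they are positive only where $\hat p_j$ is largest. In that case the numbers $\hat p_j$, together with $\hat p_0:=p_0/h$, form a probability vector. In both cases $q=\hat p$ is admissible and gives equality in \eqref{eq:excess}. It also maximizes $\sum_j\hat p_jq_j-\frac12\|q\|^2$. This proves \eqref{eq:br}.

\emph{Step 2: the form of the attack.} The TO follows its TDG strategy to choose $x$ and the partitions. Condition on the public history, which we may reveal to the city. At each target the TO will draw numbers $R_j\in[0,1]$ for $j\in P\cup\{0\}$ and put $A=R_t$. It uses separate randomization at each target. At target $k$ it sends the force $a_k=\lambda v_kA_k$, and the feeds of narrative $j$ report $\lambda v_kR_{k,j}$, where
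\begin{equation}\label{eq:lam}
\lambda=\frac{\tau_1}{\sum_kv_k\E A_k+\eta}.
\end{equation}
This is consistent with the rules, since every honest feed of target $k$ belongs to narrative $t_k$. The number $R_0$ is never reported. We omit the index $k$ when describing one target.

\emph{Step 3: the case $\mu\le1$.} Draw $J\in P\cup\{0\}$ from $p$, independently of all true narratives. Order the set $P\cup\{0\}$ as follows. If $J\ne0$, put $J$ first and the rest in uniformly random order. If $J=0$, use a uniformly random order of the whole set. Cut $[0,1]$, in this order, into intervals $I_j$ of lengths $p_j$. For $j\in P$ let $R_j$ be the right endpoint of $I_j$. Let $R_0$ be uniform on $I_0$.

We claim that
\begin{equation}\label{eq:equal}
\E R_j=\tfrac12\big(1+\|p\|^2\big)\qquad\text{for every }j\in P\cup\{0\}.
\end{equation}
Let $w=p_J$ if $J\ne0$ and $w=0$ otherwise, so that $\E w=\|p\|^2$. Given $J$, the randomly ordered intervals fill $[w,1]$. By reflection, each has expected midpoint $(1+w)/2$. This proves \eqref{eq:equal} for $j=0$. For $j\in P$, the conditional mean of $R_j$ is $(1+w+p_j)/2$ when $J\ne j$. When $J=j$ we have $R_j=p_j$, which is the same expression minus $\frac12$. Since $\Pp(J=j)=p_j$, \eqref{eq:equal} follows.

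Given $t_1,\dots,t_\theta$, the variables $A_k$ are independent, and by \eqref{eq:equal} their means do not depend on the $t_k$. By \eqref{eq:hoef}, the overflow probability is at most $\sqrt\Delta$, however the true narratives are correlated.

Now reveal the orders at all targets to the city. They determine the reports and are independent of the true narratives, so each $t_k$ still has law $p_k$. A uniform point of $I_t$, with $t\sim p$, is uniform on $[0,1]$, and $A$ stochastically dominates it. Thus, given the city's information, a bid $b_k$ wins or ties with probability at most $b_k/(\lambda v_k)$. The city's payoff is at most
\begin{equation*}
\frac{d_1}\lambda+\sqrt\Delta=\frac\mu2\sum_kv_k\big(1+\|p_k\|^2\big)+\mu\eta+\sqrt\Delta .
\end{equation*}
Here $L=G=\mu/2$ and $\hat p_k=p_k$. Averaging over the public history proves (i).

\emph{Step 4: the case $\mu>1$.} Now $g=1$ and $h<1$, and we assume (ii). Put $w=\|\hat p\|_\infty$. We construct a signal $J$ that determines the reports and satisfies, for all $b\ge0$,
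\begin{equation}\label{eq:strong}
\begin{aligned}
\Pp(A\le b\mid J)&\le1-h+h(w+b),\\
\E A&=\tfrac h2\big(1+\|\hat p\|^2\big)-hw .
\end{aligned}
\end{equation}

If $\ell=0$, then $p_0\ge h$ and $w=0$. Let $J$ be constant and let all reports be zero. Let $R_0$ be uniform on $[0,1]$ with probability $h/p_0$, and zero otherwise. Then \eqref{eq:strong} holds.

If $\ell>0$, consider the following joint law of $(J,t)$. Choose $J\in P$ with probability $(p_J-\ell)^+/(1-h)$. Then set $t=J$ with probability $1-h$, and otherwise draw $t$ from $\hat p$ on $P\cup\{0\}$. The marginal law of $t$ is $p$, so the TO can sample $J$ from its conditional law given the actual $t$.

Cut $[0,1]$ into intervals $I_j$ of lengths $\hat p_j$, with $I_J$ first and the rest in a fixed order. The length of $I_J$ is $w$. Let $R_j+w$ be the right endpoint of $I_j$ for $j\in P$, and let $R_0+w$ be uniform on $I_0$. Given $J$, with probability $1-h$ we have $A=R_J=0$. With probability $h$, the variable $A+w$ dominates a uniform variable on $[0,1]$. Its mean is then $\frac12+\frac12\|\hat p\|^2$, because moving the mass of $I_j$ to its right endpoint adds $\hat p_j^2/2$. This proves \eqref{eq:strong}.

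By (ii), the pairs $(J_k,A_k)$ are independent. Hence the overflow probability is at most $\sqrt\Delta$, and \eqref{eq:strong} remains valid when the signals of all targets are revealed. The city's payoff is at most
\begin{equation*}
\sum_kv_k(1-h+hw_k)+\frac{hd_1}\lambda+\sqrt\Delta .
\end{equation*}
Since $hd_1=\tau_1$, \eqref{eq:lam} and \eqref{eq:strong} show that this equals $1-\frac h2+\frac h2\sum_kv_k\|\hat p_k\|^2+\varepsilon$. Averaging over the public history completes the proof. \qed

\section{Proofs of Theorem \ref{th:brier} and the Corollaries}\label{app:brier}

\emph{Theorem~\ref{th:brier}.} In the TDG the TO has finitely many pure strategies. The city's pure strategies form a compact set on which the payoff is continuous. By the minimax theorem, the game has a value and both sides have optimal mixed strategies. By \eqref{eq:br} this value is $\frac\mu2(1+\kappa)$, which is the statement about the Brier score.

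In the DBG, let the city group equal reports into narratives, follow its optimal TDG strategy, and dispatch by Theorem~\ref{th:dispatch}. Every DBG strategy of the TO induces a TDG strategy through this grouping. This gives the lower bound. The upper bound is Theorem~\ref{th:attack}(i), applied to the TO's optimal TDG strategy. \qed

\emph{Corollary~\ref{cor:advice}.} For the first claim, use Theorem~\ref{th:dispatch} with credence $q$ at every target. For the second, let the feed be honest with probability $q$. Any dispatch strategy then earns at least $qU_c+(1-q)U_r$. By Theorem~\ref{th:attack}(i), the TO can hold it to $\frac\mu2(1+q^2)+\varepsilon$. \qed

\emph{Corollary~\ref{cor:local}.} In (a) and (b) there is only one possible partition. Its block is true with posterior probability $u$ in (a), and $0$ or $1$ in (b). The claims follow from \eqref{eq:br} and Theorems~\ref{th:dispatch} and~\ref{th:attack}.

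In (c), put $n=\lfloor m/i\rfloor$. The city gives credence $1/n$ to each narrative with at least $i$ feeds, and zero to the others. There are at most $n$ such narratives and one of them is true. Hence \eqref{eq:score} is at least $L+G/n$.

Independently at each target, the TO takes the honest set as one narrative. It forms $n-1$ more narratives from disjoint, uniformly random sets of $i$ captured feeds. The remaining feeds, if any, form a smaller block. By symmetry the posterior is uniform on the $n$ blocks of size $i$, and so is $\hat p$. Thus $\|\hat p\|^2=1/n$, and Theorem~\ref{th:attack} applies. \qed

\section{Proof of Theorem \ref{th:value}}\label{app:value}

Put $n_k=hm_kd_2/\tau_2$, $K_k=K(n_k)$ and $e_k=(1-1/n_k)^+$. Let $q_k=(1-U_k/n_k)^+$, where the $U_k$ are independent and uniform on $[0,1]$. Then $q_k$ has density $n_k$ on $(e_k,1)$. Its remaining mass, which is present only if $n_k<1$, lies at $e_k=0$. Direct integration in the two cases of \eqref{eq:K} gives
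\begin{equation}\label{eq:mom}
\E q_k^2=K_k,\qquad 2\,\E q_k=3K_k-e_k^2 .
\end{equation}
Let $D=\sum_kv_k(K_k-e_k^2)\ge0$.

\emph{Step 1: the city's strategy.} Let $\lambda=d_2/(D+\eta)$. Independently at each target, the city draws $q_k$ and selects a uniformly random feed of $N_k$. It bids $\lambda v_k(q_k^2-e_k^2)$ on this feed and zero on the others. By \eqref{eq:hoef}, the overflow probability is at most $\sqrt\Delta$. The city gives credence $q_k$ to the narrative of the selected feed and zero to all others. It dispatches by Theorem~\ref{th:dispatch}.

Let $\chi_k$ be the indicator that the selected feed is captured. Whatever the TO reports, the score at target $k$ is at least
\begin{equation}\label{eq:sc}
L+G(2q_k-q_k^2)-g\,q_k\chi_k .
\end{equation}
Fix the TO's bids $x_f$, which are independent of the city's draws. If feed $f\in N_k$ is selected, it can be captured only when $q_k^2\le e_k^2+x_f/(\lambda v_k)$. Therefore
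\begin{equation*}
\E[q_k\chi_k\mid f]\le n_k\int_{e_k}^{\sqrt{e_k^2+x_f/(\lambda v_k)}}q\,dq=\frac{n_kx_f}{2\lambda v_k}.
\end{equation*}
Since $n_k/m_k=hd_2/\tau_2$ and the sets $N_k$ are disjoint,
\begin{equation*}
\sum_kv_k\E[q_k\chi_k]\le\frac{hd_2}{2\lambda\tau_2}\sum_fx_f\le\frac h2(D+\eta).
\end{equation*}
By \eqref{eq:mom} and \eqref{eq:sc}, the expected total score is at least
\begin{equation*}
L+G\Big(\sum_kv_k(2K_k-e_k^2)-D-\eta\Big)=V-G\eta .
\end{equation*}
Thus $\underline V\ge V-G\eta-3\varepsilon-\sqrt\Delta\ge V-4\varepsilon$.

\emph{Step 2: the TO's strategy.} Now let $\lambda=hd_2/(hD+2\eta)$. Draw independent variables $Q_k$ that are uniform on $[0,1]$ with probability $h$ and zero otherwise. The TO bids $\lambda v_k(Q_k^2-e_k^2)^+$ on every feed of $N_k$.

Put $X_k=\frac{n_k}2(Q_k^2-e_k^2)^+$. Since $1-e_k^2\le2/n_k$, we have $X_k\in[0,1]$. Moreover,
\begin{equation*}
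\E X_k=\frac{hn_k}2\int_{e_k}^1(q^2-e_k^2)\,dq=\frac h2(K_k-e_k^2).
\end{equation*}
The total bid is $\frac{2\lambda\tau_2}{hd_2}\sum_kv_kX_k$. It exceeds $\tau_2$ only if $\sum_kv_kX_k>hD/2+\eta$. By \eqref{eq:hoef}, this has probability at most $\sqrt\Delta$.

Consider the uncorrected bids, and let the TO announce the one-block partition at every target. Given $y$, the true narratives are independent. Let $\bar y_k$ be the city's largest bid on $N_k$. The single narrative can be true only if the TO's bid on $N_k$ is at most $\bar y_k$. Its probability $u_k$ therefore satisfies
\begin{equation*}
u_k\le1-h+h\sqrt{e_k^2+\bar y_k/(\lambda v_k)} .
\end{equation*}
Since $\hat p_k=(u_k-1+h)^+/h$ and $\sum_k\bar y_k\le d_2$,
\begin{equation*}
\sum_kv_k\hat p_k^2\le\sum_kv_ke_k^2+\frac{d_2}\lambda=\sum_kv_kK_k+\frac{2\eta}h .
\end{equation*}
Theorem~\ref{th:attack} and the overflow correction give $\overline V\le V+g\eta+\varepsilon+\sqrt\Delta\le V+2\varepsilon$. \qed

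\section{Proof of Theorem \ref{th:spne}}\label{app:spne}

Let the TO best respond after every transfer. The agencies have a common payoff. So any transfers leading to a minimizer of $W=\max\{W_\le,W_\ge\}$ complete an SPNE that is best for the city. It remains to minimize $W$.

\emph{Step 1: the TO's payoff.} Put $\alpha=1/\mu$, $\beta=1/\nu$ and $\varphi(\beta)=K(1/\beta)$. Thus $\varphi(\beta)=1-\beta+\beta^2/3$ on $[0,1]$ and $\varphi(\beta)=1/(3\beta)$ for $\beta\ge1$. This function is convex, decreasing and continuously differentiable. The TO's payoff $\Psi=1-V$ equals
\begin{equation*}
\begin{aligned}
\Psi_1&=\frac\alpha2\big(1-\varphi(\beta/\alpha)\big)&&\text{for }\alpha\le1,\\
\Psi_2&=1-\frac{1+\varphi(\beta)}{2\alpha}&&\text{for }\alpha\ge1,
\end{aligned}
\end{equation*}
with $\Psi=0$ at $\alpha=0$. It is continuous, nonnegative and nondecreasing in $\beta$.

Given $s$, the TO chooses a point on the line
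\begin{equation}\label{eq:line}
\beta_s(\alpha)=\frac\alpha\gamma+\frac{\alpha_0-\alpha}{\gamma s},\qquad0\le\alpha\le\frac{\alpha_0}{1-s},
\end{equation}
where $\alpha_0=1/\rho$. Every such line contains the proportional split $O=(\alpha_0,\alpha_0/\gamma)$, so $W\ge\Psi(O)$. As $s$ grows, the line falls to the left of $O$, and it rises and lengthens to the right of $O$.

The functions $W_\le$ and $W_\ge$ are continuous, being maxima over intervals with continuous endpoints. At the share where the interval for $W_\ge$ first appears, its only point has payoff $\Psi(1,0)=0$.

\emph{Step 2: tangent shares.} The derivative of $\Psi_i$ along \eqref{eq:line} vanishes at $O$ exactly when
\begin{equation*}
\frac s{1-s}=\frac{\beta\,\partial_\beta\Psi_i}{\alpha\,\partial_\alpha\Psi_i}\quad\text{at }O .
\end{equation*}
With $\nu=\gamma\rho$, the solutions for $i=1,2$ are
\begin{equation*}
s_1=\frac{\gamma K'(\gamma)}{1-K(\gamma)},\qquad s_2=\frac{\nu K'(\nu)}{1+K(\nu)+\nu K'(\nu)} .
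\end{equation*}
By \eqref{eq:K}, $s^\circ=s_1$ if $\rho\ge1$ and $s^\circ=s_2$ if $\rho<1$.

The point $O$ maximizes $\Psi_i$ on the line of $s_i$. For $i=1$ this holds because $\Psi_1$ is the perspective of a concave function, and hence concave. For $i=2$, the convex function $1+\varphi(\beta)-2(1-\Psi_2(O))\alpha$ vanishes at $O$ and is stationary there along the line. It is therefore nonnegative on the line, which means that $\Psi_2\le\Psi_2(O)$.

\emph{Step 3: case (i).} If $O$ is a best response to $s^\circ$, then $W(s^\circ)=\Psi(O)$, which is the least possible value of $W$. If $(1-s^\circ)\rho\ge1$, then $s^\circ=s_1$ and the whole line lies in $\alpha\le1$. So $O$ is a best response by Step 2. If $\rho\le\frac12$, then
\begin{equation*}
W_\ge(s^\circ)=\Psi(O)\ge1-\rho\ge\tfrac12\ge W_\le(s^\circ),
\end{equation*}
and again $O$ is a best response.

\emph{Step 4: case (ii) with $\rho\ge1$.} The region $\alpha\ge1$ lies weakly to the right of $O$, so $W_\ge$ is nondecreasing on $(0,1)$. For $s\le s_1$, the points of \eqref{eq:line} with $\alpha_0\le\alpha\le1$ lie weakly below the line of $s_1$, and so pay at most $\Psi(O)$. Hence $W_\le(s)$ is attained with $\alpha\le\alpha_0$, and it is nonincreasing on $(0,s_1]$.

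By assumption, $W_\ge(s_1)>\Psi(O)=W_\le(s_1)$. At some smaller share we have $W_\ge\le\Psi(O)\le W_\le$. Indeed, if $\rho>1$ then $W_\ge=0$ for small $s$. If $\rho=1$ then $W_\ge(s_2)=\Psi(O)$, and $s_2<s_1$ by monotonicity. So there is a root $s^*\in(0,s_1)$. For $s\ge s^*$ we have $W(s)\ge W_\ge(s^*)$, and for $s\le s^*$ we have $W(s)\ge W_\le(s^*)$. Thus any such root minimizes $W$.

\emph{Step 5: case (ii) with $\rho<1$.} The region $\alpha\le1$ lies to the left of $O$, so $W_\le$ is nonincreasing on $(0,1)$. For $s\ge s_2$, the points with $1\le\alpha\le\alpha_0$ lie weakly below the line of $s_2$, and so pay at most $\Psi(O)$. Hence $W_\ge$ is nondecreasing on $[s_2,1)$.

By assumption, $W_\le(s_2)>W_\ge(s_2)$. On the other hand $W_\le\le\frac12$, while the split $\tau_1=\tau$ gives $W_\ge(s)\ge1-(1-s)\rho$, which tends to $1$ as $s\to1$. So there is a root in $(s_2,1)$, and any such root minimizes $W$ by the argument of Step 4. \qed

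\begin{thebibliography}{99}

\bibitem{starbird} K. Starbird, J. Maddock, M. Orand, P. Achterman, and R. M. Mason, ``Rumors, false flags, and digital vigilantes: Misinformation on Twitter after the 2013 Boston Marathon bombing,'' in \emph{Proc. iConference}, 2014.

\bibitem{zhang} D. Zhang, D. Wang, N. Vance, Y. Zhang, and S. Mike, ``On scalable and robust truth discovery in big data social media sensing applications,'' \emph{IEEE Trans. Big Data}, vol. 5, 2019.

\bibitem{scdg} D. Sikeridis and M. Devetsikiotis, ``Smart City Defense Game: Strategic resource management during socio-cyber-physical attacks,'' arXiv:2201.11342.

\bibitem{roberson} B. Roberson, ``The Colonel Blotto game,'' \emph{Econ. Theory}, vol. 29, 2006.

\bibitem{hart} S. Hart, ``Discrete Colonel Blotto and General Lotto games,'' \emph{Int. J. Game Theory}, vol. 36, 2008.

\bibitem{survey} K. Paarporn and J. R. Marden, ``Move over, Prisoner's Dilemma: Colonel Blotto has arrived,'' arXiv:2603.25979.

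\bibitem{vu} D. Q. Vu, P. Loiseau, and A. Silva, ``Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games,'' preprint, 2019.

\bibitem{kr} D. Kovenock and B. Roberson, ``Coalitional Colonel Blotto games with application to the economics of alliances,'' \emph{J. Public Econ. Theory}, vol. 14, 2012.

\bibitem{shah} V. Shah and J. R. Marden, ``Alliance mechanisms in General Lotto games,'' arXiv:2601.21319.

\bibitem{fog} E. Hakobyan, V. Shah, and J. R. Marden, ``Forming alliances in the fog of war: A General Lotto perspective,'' arXiv:2610.00608.

\bibitem{fuchs} Z. E. Fuchs and P. P. Khargonekar, ``A sequential Colonel Blotto game with a sensor network,'' in \emph{Proc. American Control Conf.}, 2012.

\bibitem{diaz} G. Diaz-Garcia, K. Paarporn, and J. R. Marden, ``The value of compromising strategic intent in General Lotto games,'' arXiv:2410.01129.

\bibitem{scouts} J.-T. Brethouwer, B. van Ginkel, and R. Lindelauf, ``General Lotto games with scouts: Information versus strength,'' arXiv:2404.05841.

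\bibitem{ferdowsi} A. Ferdowsi, W. Saad, and N. B. Mandayam, ``Colonel Blotto game for secure state estimation in interdependent critical infrastructure,'' arXiv:1709.09768.

\bibitem{flip} J. Pawlick, S. Farhang, and Q. Zhu, ``Flip the cloud: Cyber-physical signaling games in the presence of advanced persistent threats,'' in \emph{Decision and Game Theory for Security}, 2015.

\bibitem{abrardo} A. Abrardo, M. Barni, K. Kallas, and B. Tondi, ``A game-theoretic framework for optimum decision fusion in the presence of Byzantines,'' arXiv:1507.00400.

\bibitem{boxes} A. Constantinescu and R. Wattenhofer, ``Byzantine game theory: Sun Tzu's boxes,'' arXiv:2502.14812.

\bibitem{trust} P. Dworczak and A. Smolin, ``Robust trust,'' preprint, 2026.

\bibitem{brier} G. W. Brier, ``Verification of forecasts expressed in terms of probability,'' \emph{Monthly Weather Rev.}, vol. 78, 1950.

\bibitem{ommen} T. van Ommen, W. M. Koolen, T. E. Feenstra, and P. D. Gr\"unwald, ``Robust probability updating,'' \emph{Int. J. Approx. Reasoning}, vol. 74, 2016.

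\bibitem{lv} T. Lykouris and S. Vassilvitskii, ``Competitive caching with machine learned advice,'' \emph{J. ACM}, vol. 68, 2021.

\bibitem{queyranne} M. Queyranne, ``Structure of a simple scheduling polyhedron,'' \emph{Math. Program.}, vol. 58, 1993.

\bibitem{am} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\end{thebibliography}

\end{document}
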